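# Recovery of Sparse Positive Signals on the Sphere from Few Harmonic Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter asks how many spherical harmonic degrees must be observed in order to recover $M$ positive Diracs on the sphere. Without noise, the least number is of order $M^{1/2}$, whereas a low-pass measurement needs $M+1$. With noise, the exponent changes. For any given support, a random set of $M^{2/3}$ degrees up to $2N$ stably reproduces the whole projection onto degrees $0,\dots,N$, up to logarithmic factors in the count. No choice of degrees in that range achieves a smaller exponent. As a consequence, the Bendory–Eldar guarantee for Rayleigh-regular signals holds, with the same power of the super-resolution factor, when most degrees are missing.

## I. Introduction

Measurements of signals on the sphere are often modeled by a spherical convolution, as in diffusion MRI [2]. A convolution multiplies all harmonics of a given degree by one number, so it either passes the whole degree or erases it. More generally, every finite-dimensional rotation-invariant space of measurements is a sum of whole degrees. The degree is therefore the natural unit of information for a device with no preferred orientation.

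Bendory and Eldar [1], following [6], proved that a positive stream of Diracs is stably recovered from the degrees $0,\dots,N$ if its support is Rayleigh-regular. We ask how many of these degrees are needed.

The guarantees on the sphere that we know of all use a full initial range of degrees [1], [3]–[5]. For $M$ arbitrary spikes this range must reach $M$, because two interlaced regular $M$-gons on the equator agree up to degree $M-1$. The closest general theory is block sampling in compressed sensing [7]. Its support-independent bound on the number of blocks is linear in $M$, and this cannot be improved when the blocks are parallel lines of the Fourier plane. Radial lines are treated in [8], with a bandwidth set by the separation of the projected spikes.

We show that harmonic degrees allow a power saving with no assumption on the support. The optimal exponent is $1/2$ without noise and $2/3$ with noise. To our knowledge, neither was known.

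Several of our tools have earlier sources. The noiseless result uses a Fischer-type decomposition [12] and a lemma in the spirit of Ellia and Peskine [13]. Its dyadic pattern resembles the hyperbolic cross in Prony's method [14]. The stable result combines Sogge's $L^6$ estimate [17] with Gross's golfing scheme [10] and an iterated truncation like that of [11]. Restriction estimates have been applied to signal recovery before, to the set of missing frequencies [9]. The noisy lower bound adapts Knapp's example (see [15]) by means of a complex-source beam [16].

Section II sets up the problem and Section III states the results. Sections IV–VI contain the proofs, and Section VII concludes.

## II. Problem Formulation and Background

Let $\omega$ be the uniform probability measure on $\mathbb S^2$, let $\|\cdot\|_t$ be the norm of $L^t(\omega)$, and let $\rho$ be the geodesic distance. Write $\mathcal Y_n$ for the real spherical harmonics of degree $n$ and $\Pi_n$ for the projection onto them. For a finite set of degrees $\Lambda$, put
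$$V_\Lambda=\bigoplus_{n\in\Lambda}\mathcal Y_n,\qquad P_\Lambda=\sum_{n\in\Lambda}\Pi_n .$$
For $\Lambda=\{0,\dots,N\}$ we write $V_N$ and $P_N$. For a real measure $h$, set $\langle h,q\rangle=\int q\,dh$. The letters $c,C$ denote positive absolute constants that may change from line to line.

The signal is
$$f=\sum_m c_m\delta_{\xi_m},\qquad c_m>0,$$
and its support $X=\{\xi_m\}$ has at most $M$ points. We observe $s=P_\Lambda f+z$ with $\|z\|_1\le\delta$, and solve the convex program
$$\text{find a measure } g\ge0\quad\text{subject to}\quad\|s-P_\Lambda g\|_1\le\delta. \tag{II.1}$$
This is the program of [1] for a general $\Lambda$, with the noise norm taken over the sphere rather than over a grid.

Let $\mathcal C(X)$ be the cone of finite real measures that are nonnegative outside $X$. If $\hat f$ solves (II.1), then the error $h=\hat f-f$ satisfies
$$h\in\mathcal C(X),\qquad \|P_\Lambda h\|_1\le2\delta. \tag{II.2}$$

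We state the result of [1] in the form that its proof provides.

**Theorem II.1** ([1, Sec. IV]). *There are constants $\nu,C_1>0$ with the following property. Let $X$ lie on a $1/L$-separated grid and be a union of $r$ sets, each $\nu r/N$-separated. Assume that $N/r$ and $SRF=L/N$ are sufficiently large, and put*
$$\alpha=\tfrac12C_1^r\,r^{-2r}SRF^{-2r}.$$
*Then for every $H\subseteq X$ there is $q_H\in V_N$ with $\|q_H\|_\infty\le1$, such that $q_H=-\alpha$ on $H$ and $q_H\ge\alpha$ on the rest of the grid.*

If $h$ lies on the grid and $H$ is the set where it is negative, then
$$\alpha\|h\|_{TV}\le\langle h,q_H\rangle. \tag{II.3}$$
When all degrees up to $N$ are observed, this gives the error bound $2\delta/\alpha$ of [1]. The data enter only through a bound on $\langle h,q\rangle$ for a bounded $q\in V_N$, which suggests the following definition.

**Definition II.2.** A *test pair* $(X,q)$ consists of a set $X\subset\mathbb S^2$ of at most $M$ points and a polynomial $q\in V_N$ with $\|q\|_\infty\le1$. The set $\Lambda$ *$(K,\eta)$-controls* the pair if
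$$|\langle h,q\rangle|\le K\|P_\Lambda h\|_1+\eta\|h\|_{TV}\qquad\text{for all }h\in\mathcal C(X). \tag{II.4}$$
The set $\Lambda$ *determines* $f$ if no other positive measure $g$ has $P_\Lambda g=P_\Lambda f$.

We will use the elementary fact that
$$h\in\mathcal C(X),\quad P_Mh=0\quad\Longrightarrow\quad h=0. \tag{II.5}$$
Indeed, testing against $\prod_m(1-x\cdot\xi_m)$ shows that $h$ is carried by $X$. Omitting one factor then shows that the corresponding weight is zero.

We also use four known facts, for $n\ge1$.

* **(F1)** If $\phi\in V_n$, then $\|\phi\|_\infty\le(n+1)\|\phi\|_2\le(n+1)^2\|\phi\|_1$. This follows from the addition theorem.
* **(F2)** If $Y\in\mathcal Y_j$ and $j\le n$, then $\|Y\|_6\le Cn^{1/6}\|Y\|_2$ [17]. By duality, $\|\Pi_jg\|_6\le Cn^{1/3}\|g\|_{6/5}$.
* **(F3)** If $\phi\in V_n$ and $Z$ is $1/n$-separated, then $\sum_{x\in Z}|\phi(x)|^6\le Cn^2\|\phi\|_6^6$ [18].
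* **(F4)** There is a $c/n$-separated set $Z$ such that the average over $Z$ of every $\phi\in V_n$ equals $\int\phi\,d\omega$ [19].

Finally, we need a localized kernel. For $D>0$ and an integer $t\ge1$, put $d=\lfloor D/t\rfloor+1$ and
$$\kappa_{D,t}(\cos\theta)=\left(\frac{\sin(d\theta/2)}{d\sin(\theta/2)}\right)^{2t}.$$
This is a polynomial of degree at most $D$ in $\cos\theta$, with values in $[0,1]$ and $\kappa_{D,t}(1)=1$. Since $\sin(\theta/2)\ge\theta/\pi$,
$$\kappa_{D,t}(\cos\theta)\le4^{-t}\qquad\text{for }2\pi t/D\le\theta\le\pi. \tag{II.6}$$

## III. Main Results

The first theorem gives explicit sets of degrees that work for all signals at once.

**Theorem III.1.** *Let $M,N\ge1$ and $a=\lfloor\sqrt M\rfloor$.*

*(a) The set*
$$\Lambda=\{0\le n\le N:\ n\le2a\ \text{ or }\ n>N-2a\}$$
*has at most $4\sqrt M+1$ elements. It $(K,0)$-controls every test pair, with $K=(18N)^{4a+3}$. If $N\ge M$, it determines every positive signal with at most $M$ spikes.*

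*(b) There is also an explicit $\Lambda\subseteq\{0,\dots,M\}$ that determines every such signal and satisfies*
$$|\Lambda|\le6\sqrt M+3,\qquad \dim V_\Lambda\le9M\log_2M+25M .$$

Part (b) should be compared with the $(M+1)^2$ coefficients of $V_M$.

The constant in part (a) is very large. With more degrees, chosen at random, it can be replaced by $4$.

**Theorem III.2.** *Let $N\ge2$ and $0<\eta\le1/2$, and suppose that*
$$CM^{2/3}\log^7(N/\eta)\le k\le2N .$$
*Let $\Lambda$ contain $0$, and contain each of $1,\dots,2N$ independently with probability $k/(2N)$. Then each test pair is $(4,\eta)$-controlled by $\Lambda$ with probability at least $1-\eta$.*

No separation or grid is assumed. Apply the theorem to $Y/\sqrt{2n+1}$, where $Y$ runs over an orthonormal basis of each $\mathcal Y_n$ with $n\le N$. With probability at least $1-(N+1)^2\eta$, every solution of (II.1) then satisfies
$$\|P_N(\hat f-f)\|_2\le2(N+1)^{3/2}\big(8\delta+2\eta(\|f\|_{TV}+\delta)\big).$$
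Here we used $\|\hat f\|_{TV}\le\|f\|_{TV}+2\delta$. Thus the program stably fills in all the missing degrees up to $N$. For Rayleigh-regular signals it recovers the spikes themselves.

**Corollary III.3.** *Let the support of $f$ be as in Theorem II.1. Choose $\Lambda$ as in Theorem III.2, with $\eta\le\alpha/(4M)$. With probability at least $1-M\eta$, for every admissible noise, every solution of (II.1) on the grid obeys*
$$\|\hat f-f\|_{TV}\le72\,M\,C_1^{-r}r^{2r}SRF^{2r}\,\delta .$$

This is $18M$ times the bound of [1]. By (II.3), the set in Theorem III.1(a) gives $K$ times the bound of [1], for all such signals at once.

The last theorem shows that both exponents are optimal.

**Theorem III.4.**

*(a) Let $\Lambda$ be any set of $k\ge1$ degrees, however high. Some positive signal with $k(k+1)/2$ spikes is not determined by $\Lambda$.*

*(b) Let $N$ be sufficiently large, $K\ge N$ and $k\ge1$. Let $\Lambda$ be a fixed or random subset of $\{0,\dots,2N\}$, with any distribution such that $\mathbb E|\Lambda|\le k$. If each test pair is $(K,N^{-5})$-controlled with probability at least $1/2$, then*
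$$k\ge c\min\left\{\frac{M^{2/3}}{\log^{4/3}K},\ \frac N{\log K}\right\}.$$

The least number of degrees that determines all positive signals with $M$ spikes therefore lies between $\sqrt{2M}-\frac12$ and $4\sqrt M+1$. If $\eta=N^{-5}$ and $K$ is at most a fixed power of $N$, the least number of degrees up to $2N$ is $\min\{M^{2/3},N\}$, up to powers of $\log N$. Part (b) also shows that a large constant in Theorem III.1(a) is unavoidable: for large $N=M$, any $4\sqrt M+1$ degrees up to $2N$ force $K\ge\exp(cM^{1/8})$.

## IV. Proof of Theorem III.1

Positivity and the low degrees confine the error to an algebraic curve. On that curve, a short block of high degrees carries the same information as all of $V_N$. The following lemma makes the second statement precise.

**Lemma IV.1.** *Let $1\le a\le N/2$ and $p\in V_a$ with $\|p\|_\infty=1$. Every $q\in V_N$ can be written as*
$$q=p^2g+u,\qquad g\in V_{N-2a},\qquad u\in\bigoplus_{N-2a<n\le N}\mathcal Y_n,$$
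*with $\|g\|_\infty\le2N(18N)^{4a+2}\|q\|_\infty$.*

*Proof.* Let $g\in V_{N-2a}$. Take a great circle through a maximum of $|p|$ and a maximum of $|g|$. On it, $p$ and $g$ are trigonometric polynomials of degrees at most $a$ and $N$. By Bernstein's inequality, $|g|\ge\|g\|_\infty/2$ on an arc of length $1/N$.

Interpolate $p$ at $2a+1$ equispaced points $\theta_j$ spanning this arc. The Lagrange functions satisfy
$$\prod_{i\ne j}\left|\frac{\sin((\theta-\theta_i)/2)}{\sin((\theta_j-\theta_i)/2)}\right|\le\frac{(2\pi aN)^{2a}}{j!\,(2a-j)!}.$$
These bounds sum to $(4\pi aN)^{2a}/(2a)!\le(18N)^{2a}$. Hence $|p|\ge(18N)^{-2a}$ somewhere on the arc, and (F1) gives
$$\|g\|_2\le\|g\|_\infty\le2(18N)^{2a}\|pg\|_\infty\le(18N)^{2a+1}\|pg\|_2 .$$

The symmetric operator $g\mapsto P_{N-2a}(p^2g)$ on $V_{N-2a}$ has quadratic form $\|pg\|_2^2$. It is therefore invertible, and its inverse has norm at most $(18N)^{4a+2}$. Solve $P_{N-2a}(p^2g)=P_{N-2a}q$ and put $u=q-p^2g$. The bound on $\|g\|_\infty$ follows from (F1). ∎

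**Proof of (a).** If $N<2a$, then $\Lambda=\{0,\dots,N\}$ and (II.4) holds with $K=1$. Assume $N\ge2a$.

Since $\dim V_a=(a+1)^2>M$, some $p\in V_a$ with $\|p\|_\infty=1$ vanishes on $X$. For $h\in\mathcal C(X)$, the measure $p^2h$ is nonnegative. Its mass is $\langle h,p^2\rangle\le\|P_\Lambda h\|_1$, because $p^2\in V_\Lambda$. Write $q=p^2g+u$ as in Lemma IV.1. Then $u\in V_\Lambda$, and
$$|\langle h,q\rangle|\le(\|g\|_\infty+\|u\|_\infty)\|P_\Lambda h\|_1\le(1+2\|g\|_\infty)\|P_\Lambda h\|_1\le(18N)^{4a+3}\|P_\Lambda h\|_1 .$$
The last assertion of (a) follows from (II.5). ∎

For (b), we show that the degree of the curve falls as more degrees become known.

**Lemma IV.2.** *Let $|X|\le M\le n^2$, and let $h\in\mathcal C(X)$ satisfy $P_{2n}h=0$. Then $ph=0$ for some nonzero spherical polynomial $p$ of degree at most $M/n$.*

*Proof.* Let $W\ne\{0\}$ be the space of $\phi\in V_n$ that vanish on $X$. For $\phi\in W$, the measure $\phi^2h$ is nonnegative and has mass zero. Thus $\phi h=0$.

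The ring $\bigcup_jV_j=\mathbb R[x_1,x_2,x_3]/(|x|^2-1)$ has unique factorization [20]. Degrees add under multiplication, because $|x|^2$ is irreducible. Let $p$ be the greatest common divisor of $W$, and let $d\le n$ be its degree. Since $W\subseteq pV_{n-d}$,
$$M\ge(n+1)^2-(n-d+1)^2=d(2n+2-d)\ge dn .$$

It remains to prove that $ph=0$. This is clear if $p\in W$, so assume that $W/p$ contains no nonzero constant. Take a nonzero $A\in W/p$. Each prime factor of $A$ divides only a proper subspace of $W/p$, so some $B\in W/p$ is coprime to $A$. The measure $ph$ is carried by the common zeros of $A$ and $B$.

Represent $A$ and $B$ by polynomials of least degree. Being coprime, they have finitely many common zeros on the complex affine quadric $x_1^2+x_2^2+x_3^2=1$. They also have finitely many at infinity, since the leading form of $A$ is not divisible by $|x|^2$. Together with the quadric, they thus define a zero-dimensional complete intersection in $\mathbb{CP}^3$.

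A complete intersection of surfaces of degrees $d_1,d_2,d_3$ in $\mathbb{CP}^3$ imposes independent conditions on forms of degree $d_1+d_2+d_3-3$ [21]. Hence every real function on the real common zeros of $A$ and $B$ is interpolated by an element of $V_{2(n-d)-1}$. But $ph$ annihilates $V_{2n-d}$, so $ph=0$. ∎

**Proof of (b).** Put $n_j=2^j\lceil\sqrt M\rceil$ and $N_j=\min\{2n_j,M\}$. Let $j_*$ be the first index with $N_{j_*}=M$, so that $j_*\le\frac12\log_2M$. With $a_j=\lfloor M/n_{j-1}\rfloor$, let $\Lambda$ consist of the integers in
$$[0,N_0]\ \cup\ \bigcup_{j=1}^{j_*}\,(N_j-2a_j,\ N_j].$$
The first block has at most $2\sqrt M+3$ degrees and $25M$ coefficients. Block $j$ has at most $2^{2-j}\sqrt M$ degrees and at most $2a_j(8n_{j-1}+1)\le18M$ coefficients. Summing gives the stated counts.

Let $h\in\mathcal C(X)$ with $P_\Lambda h=0$. Then $P_{N_0}h=0$. Suppose that $P_{N_{j-1}}h=0$ for some $1\le j\le j_*$. Since $N_{j-1}=2n_{j-1}$, Lemma IV.2 gives a nonzero $p\in V_{a_j}$ with $ph=0$. As $1\le a_j\le N_j/2$, Lemma IV.1 gives $V_{N_j}\subseteq p^2V_{N_j-2a_j}+V_\Lambda$. Hence $P_{N_j}h=0$.

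By induction $P_Mh=0$, and so $h=0$ by (II.5). ∎

## V. Proofs of Theorem III.2 and Corollary III.3

The main estimate says that a function concentrated on a set of area $\beta$ is approximated on the whole sphere by a small random sample of its degrees.

**Lemma V.1.** *Let $g\in V_{2N}$ satisfy*
$$\|g\|_2\le\beta^{1/3}\Gamma,\qquad\|g\|_{6/5}\le\beta^{2/3}\Gamma. \tag{V.1}$$
*Let $B$ contain each of $0,\dots,2N$ independently with probability $\lambda$. Put $T=\lambda^{-1}P_B$ and $\vartheta=N^{1/3}\beta^{2/3}/\lambda$. Then*
$$\mathbb E\|g-Tg\|_6^6\le C(\vartheta^3+\vartheta^5)\Gamma^6 .$$

*Proof.* For independent centered variables $Z_n$, Rosenthal's inequality [22] states that
$$\mathbb E\Big|\sum Z_n\Big|^6\le C\Big(\sum\mathbb EZ_n^2\Big)^3+C\sum\mathbb EZ_n^6 .$$
Apply it at each point $x$ to $Z_n=(1-\lambda^{-1}\mathbf 1_{n\in B})\,\Pi_ng(x)$. Integrating in $x$ and using the triangle inequality in $L^3$, we get
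$$\mathbb E\|g-Tg\|_6^6\le C\lambda^{-3}\Big(\sum_n\|\Pi_ng\|_6^2\Big)^3+C\lambda^{-5}\sum_n\|\Pi_ng\|_6^6 .$$
By (F2), orthogonality and (V.1),
$$\sum_n\|\Pi_ng\|_6^2\le CN^{1/3}\|g\|_2^2\le C\lambda\vartheta\,\Gamma^2,\qquad \max_n\|\Pi_ng\|_6\le CN^{1/3}\|g\|_{6/5}\le C\lambda\vartheta\,\Gamma .$$
Together these give $\sum_n\|\Pi_ng\|_6^6\le C(\lambda\vartheta)^5\Gamma^6$, and the lemma follows. ∎

**Proof of Theorem III.2.** Fix a test pair $(X,q)$. We construct, with probability at least $1-\eta/2$, a polynomial $\tilde q\in V_\Lambda$ such that
$$\|\tilde q\|_\infty\le4,\qquad\tilde q\ge q-\eta\ \text{ on }\mathbb S^2,\qquad\tilde q\le q+\eta\ \text{ on }X. \tag{V.2}$$
For $h\in\mathcal C(X)$, this gives
$$\langle h,q\rangle\le\langle h,\tilde q\rangle+\eta\|h\|_{TV}\le4\|P_\Lambda h\|_1+\eta\|h\|_{TV}.$$
The same construction for $-q$ then proves the theorem.

*Step 1: cutoffs.* Put
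$$J=\lceil\log_2(24N^2/\eta)\rceil,\qquad\tau=2\pi J^2/N,\qquad\gamma=3(M\tau^2)^{1/6}.$$
Then $J\le C\log(N/\eta)$. If the constant in the theorem is large enough, its hypothesis implies $M\tau^2\le1$, so $\gamma\le3$.

Let $\kappa=\kappa_{N/J,J}$. For a set $E$ with $\tau$-neighborhood $E^\tau$, define
$$\chi_E(x)=\frac{\int_{E^\tau}\kappa(x\cdot y)\,d\omega(y)}{\int_{\mathbb S^2}\kappa(x\cdot y)\,d\omega(y)} .$$
The denominator is constant, and it is at least $(N+1)^{-2}$ by (F1). So $\chi_E$ is a polynomial of degree at most $N/J$. It takes values in $[0,1]$, increases with $E$, and has $\|\chi_E\|_1=\omega(E^\tau)$. By (II.6),
$$1-\chi_E\le(N+1)^24^{-J}\le2^{-J}\qquad\text{on }E. \tag{V.3}$$

*Step 2: iteration.* Draw $2J$ independent batches $B$ as in Lemma V.1, with $\lambda=k/(4NJ)$. Their union contains the degrees independently, each with probability at most $k/(2N)$. We may therefore couple them so that all batches lie in $\Lambda$.

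Start with $u_0=q-2$ and $E_0=X$. For $j=0,\dots,J-1$, define
$$\chi_j=\chi_{E_j},\qquad g_j=\chi_ju_j,\qquad u_{j+1}=g_j-T_jg_j,\qquad E_{j+1}=X\cup\{|u_{j+1}|>2^{-j-1}\}.$$
Here $T_j=\lambda^{-1}P_B$. To choose $B$, we try unused batches in turn and accept the first one for which
$$\|u_{j+1}\|_6\le2^{-j-1}\gamma. \tag{V.4}$$
Each step thus corrects the residual on $X$ and wherever it is large. The degree grows by at most $N/J$ per step, so all $g_j$ and $u_j$ lie in $V_{2N}$.

*Step 3: probability of completion.* We claim that $g_j$ satisfies (V.1) with
$$\Gamma=2^{-j}\gamma,\qquad\beta=CMJ^8/N^2 .$$
For $j=0$, this follows from $\|g_0\|_t\le3(M\tau^2)^{1/t}$ and $M\tau^2\le\beta$.

For $j\ge1$, let $Z$ be a maximal $\tau$-separated subset of $\{|u_j|>2^{-j}\}$. By (F3) and (V.4),
$$|Z|\le CN^2\,2^{6j}\|u_j\|_6^6\le CN^2\gamma^6\le CMJ^4 .$$
The caps of radius $2\tau$ around $X\cup Z$ cover $E_j^\tau$. Hence $\|\chi_j\|_1\le\beta$. Hölder's inequality now gives
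$$\|g_j\|_2\le\|\chi_j\|_3\|u_j\|_6\le\beta^{1/3}\Gamma,\qquad\|g_j\|_{6/5}\le\|\chi_j\|_{3/2}\|u_j\|_6\le\beta^{2/3}\Gamma,$$
which proves the claim.

For these parameters $\vartheta\le CM^{2/3}J^{19/3}/k$. This is smaller than any prescribed absolute constant if the constant in the theorem is large enough. By Lemma V.1 and Markov's inequality, each batch that is tried is then rejected with probability at most $1/8$, conditionally on the past.

If the iteration is not completed, at least $J$ of the $2J$ batches were rejected. This has probability at most $\binom{2J}J8^{-J}\le2^{-J}\le\eta/2$.

*Step 4: the majorant.* Put $\tilde q=2+\sum_{j<J}T_jg_j$, which lies in $V_\Lambda$. Since $T_jg_j=u_j-u_{j+1}-(1-\chi_j)u_j$, the sum telescopes:
$$\tilde q=q+(1-\chi_0)(2-q)-R,\qquad R=u_J+\sum_{j=1}^{J-1}(1-\chi_j)u_j .$$
By (F1) and (V.4), $\|u_j\|_\infty\le9N2^{-j}$ for $j\ge1$. On $E_j$, (V.3) gives $|(1-\chi_j)u_j|\le9N2^{-j-J}$. Outside $E_j$ we have $|(1-\chi_j)u_j|\le2^{-j}(1-\chi_0)$, because $\chi_j\ge\chi_0$. Summing over $j$,
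$$|R|\le(1-\chi_0)+18N2^{-J}.$$
Since $1\le2-q\le3$, it follows that
$$-18N2^{-J}\le\tilde q-q\le4(1-\chi_0)+18N2^{-J}.$$
On $X$, the right side is at most $22N2^{-J}\le\eta$. Finally, $q+(1-\chi_0)(2-q)$ lies in $[-1,2]$ and $|R|\le2$, so $\|\tilde q\|_\infty\le4$. This proves (V.2). ∎

**Proof of Corollary III.3.** Given $v\in\mathbb R^X$, the set $H=\{v<0\}$ satisfies $\sum_{x\in X}v(x)q_H(x)\ge\alpha\sum_{x\in X}|v(x)|$. By the separation theorem, the convex hull of the vectors $q_H|_X$ therefore contains $[-\alpha,\alpha]^X$.

For each $m$, we can thus choose a convex combination $q_m$ of the $q_H$ that equals $-\alpha$ at $\xi_m$ and vanishes on the rest of $X$. It is positive on the rest of the grid, and $\|q_m\|_\infty\le1$. These polynomials do not depend on $\Lambda$.

With probability at least $1-M\eta$, all the pairs $(X,q_m)$ are $(4,\eta)$-controlled. For $h=\hat f-f$, (II.2) then gives
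$$-\alpha\,h(\{\xi_m\})\le\langle h,q_m\rangle\le8\delta+\eta\|h\|_{TV}.$$
Also $\langle h,1\rangle\le2\delta$, because $0\in\Lambda$. Writing $h^-$ for the negative part of $h$,
$$\|h\|_{TV}=\langle h,1\rangle+2\|h^-\|_{TV}\le2\delta+\frac{16M\delta}\alpha+\frac12\|h\|_{TV}.$$
As $\alpha\le1$, we obtain $\|h\|_{TV}\le36M\delta/\alpha$, which is the claim. ∎

## VI. Proof of Theorem III.4

**Proof of (a).** We work in a stereographic chart $y\in\mathbb R^2$, where the spherical Laplacian is $\frac14(1+|y|^2)^2\Delta$. Let
$$Z_k=\{(i,j)\in\mathbb Z^2:\ i,j\ge0,\ i+j<k\}.$$
This set has $k(k+1)/2$ points. Let $f_\varepsilon$ have unit spikes on $\varepsilon Z_k$, and suppose that $\Lambda$ determines $f_\varepsilon$ for every $\varepsilon>0$.

Then $P_\Lambda f_\varepsilon$ is not an interior point of the convex cone $\{P_\Lambda g:g\ge0\}\subseteq V_\Lambda$. Otherwise we would have $P_\Lambda(f_\varepsilon-t\omega)=P_\Lambda g$ for some $t>0$ and $g\ge0$, and $g+t\omega$ would be a second solution. A supporting hyperplane therefore gives a nonzero $q_\varepsilon\in V_\Lambda$ that is nonnegative and vanishes on $\varepsilon Z_k$.

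We now let $\varepsilon\to0$. Since $V_\Lambda$ is a finite-dimensional space of analytic functions, its elements are determined by their Taylor polynomials at $0$ of some fixed order $d$. Normalize $q_\varepsilon$ so that the order-$d$ Taylor polynomial of $y\mapsto q_\varepsilon(\varepsilon y)$ has a coefficient vector of norm one. Then $\|q_\varepsilon\|_\infty=O(\varepsilon^{-d})$. The Taylor remainder of $q_\varepsilon(\varepsilon y)$ is therefore $O(\varepsilon)$ on compact sets, together with each of its derivatives.

Along a subsequence, $q_\varepsilon(\varepsilon y)$ thus converges with all derivatives to a nonzero polynomial $Q\ge0$ that vanishes on $Z_k$. Passing to the limit in
$$\prod_{n\in\Lambda}\Big(\tfrac14(1+\varepsilon^2|y|^2)^2\Delta+\varepsilon^2n(n+1)\Big)\big[q_\varepsilon(\varepsilon y)\big]=0$$
gives $\Delta^kQ=0$.

The leading homogeneous part of $Q$ is nonnegative and is also annihilated by $\Delta^k$. Its average over rotations is a positive multiple of $|y|^{\deg Q}$. Since $\Delta|y|^j=j^2|y|^{j-2}$, this forces $\deg Q\le2k-2$.

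However, a nonnegative polynomial of degree at most $2k-2$ that vanishes on $Z_k$ must be zero. This is clear for $k=1$. For $k>1$, the polynomial $Q(y_1,0)$ has $k$ double roots, so it vanishes identically. Since $Q\ge0$, it follows that $y_2^2$ divides $Q$. The quotient is nonnegative, has degree at most $2k-4$, and vanishes on a translate of $Z_{k-1}$. By induction it is zero, which is a contradiction. ∎

**Proof of (b).** Put $t=\lceil8\log K\rceil$. We may assume $80\pi tk\le N$, since otherwise $k\ge cN/\log K$. We build a wave packet whose degrees fall in a gap of $\Lambda$, and then discretize it with $O(t^2k^{3/2})$ spikes.

*Step 1: the gap.* Let
$$D=\frac N{40k}\ge1,\qquad b=\frac{2\pi t}D=\frac{80\pi tk}N\le1 .$$
There are at least $N/5$ integers in $[N/4,N/2]$, and each element of $\Lambda$ is within $D$ of at most $3D$ of them. By averaging, there is an integer $\ell\in[N/4,N/2]$ such that
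$$\Lambda\cap[\ell-D,\ell+D]=\emptyset \tag{VI.1}$$
with probability at least $1-15Dk/N=5/8$.

*Step 2: the packet.* Let $\mathcal L_\ell$ be the Legendre polynomial, and put
$$Y(x)=e^{-\ell b}\operatorname{Re}\mathcal L_\ell(x_1\cosh b+ix_2\sinh b),\qquad\psi(x)=\kappa_{D,t}(x_1)\,Y(x).$$
For real $\varphi$, the function $\mathcal L_\ell(x_1\cos\varphi+x_2\sin\varphi)$ lies in $\mathcal Y_\ell$. Analytic continuation to $\varphi=ib$ shows that $Y\in\mathcal Y_\ell$. Multiplication by $x_1$ changes the degree by at most one, so $\psi$ has only degrees in $[\ell-D,\ell+D]$. In particular, $\psi\in V_N$.

We use the classical expansion
$$\mathcal L_\ell(\cosh\zeta)=\sum_{j=0}^\ell\mu_j\mu_{\ell-j}\,e^{(\ell-2j)\zeta},\qquad\mu_j=4^{-j}\binom{2j}j,$$
whose coefficients are positive and sum to one. At the point $o=(1,0,0)$, it gives $\psi(o)\ge\mu_\ell\ge1/(2\ell+1)\ge1/(N+1)$. By (F1),
$$\|\psi\|_2^2\ge(N+1)^{-4}. \tag{VI.2}$$

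The expansion also shows that $|\mathcal L_\ell|\le e^{\ell v}$ on the filled ellipse with semi-axes $\cosh v$ and $\sinh v$, for every $v>0$. Taking $v=b$ gives $|Y|\le1$, and hence $|\psi|\le1$.

Now take $v=b-t/\ell\ge b/2$, and put
$$\sigma=\cosh^2b-\cosh^2v=\sinh^2b-\sinh^2v\le\frac{t\sinh2b}\ell\le\frac{16bt}N .$$
If $\rho(x,o)\le b$, then $|x_2|\le b\le2\sinh v$. Therefore
$$\frac{x_1^2\cosh^2b}{\cosh^2v}+\frac{x_2^2\sinh^2b}{\sinh^2v}\le1-x_3^2+5\sigma .$$
The right side is at most one when $|x_3|\ge w:=\sqrt{80bt/N}$. In that case $|Y(x)|\le e^{\ell(v-b)}=e^{-t}$. Together with (II.6), this shows that $|\psi|\le e^{-t}$ outside
$$\Omega=\{x:\ \rho(x,o)\le b,\ |x_3|\le w\}.$$

*Step 3: discretization.* Let $Z$ be the set in (F4) for degree $3N$, and put
$$X=Z\cap\Omega,\qquad h=\frac1{|Z|}\sum_{x\in X}\psi(x)\,\delta_x .$$
Then $h\in\mathcal C(X)$ and $\|h\|_{TV}\le1$. Since $Z$ is $c/N$-separated and $b,w\ge1/N$,
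$$|X|\le CN^2bw\le Ct^2k^{3/2}.$$
For every $\phi\in V_{2N}$, (F4) and the decay of $\psi$ give
$$\Big|\langle h,\phi\rangle-\int\psi\phi\,d\omega\Big|\le e^{-t}\|\phi\|_\infty .$$
Taking $\phi=\psi$ and using (VI.2), we get $\langle h,\psi\rangle\ge(N+1)^{-4}-e^{-t}$. On the event (VI.1), $\psi$ is orthogonal to $V_\Lambda$, so (F1) gives
$$\|P_\Lambda h\|_1\le\|P_\Lambda h\|_2\le3Ne^{-t}.$$

Suppose that $|X|\le M$. Then $(X,\psi)$ is a test pair, and it depends only on the distribution of $\Lambda$. With positive probability, both (VI.1) and (II.4) hold. This gives
$$(N+1)^{-4}\le(1+3NK)e^{-t}+N^{-5}\le4N^{-6}+N^{-5},$$
which is false for large $N$. Hence $M<Ct^2k^{3/2}$, as required. ∎

The positive and negative parts of this $h$ are both sparse positive signals, and their data are nearly equal. The obstruction therefore applies to every recovery method, not only to (II.1).

## VII. Conclusion

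Of order $M^{1/2}$ harmonic degrees are necessary and sufficient to determine every positive signal with $M$ spikes on the sphere. Reproducing its projection onto $V_N$ with polynomial noise amplification, from degrees up to $2N$, takes $\min\{M^{2/3},N\}$ degrees up to logarithmic factors. The feasibility program attains both rates.

Two questions remain open. Theorem III.2 holds with high probability for each support, and we do not know whether one set of that size serves all supports. Also, the lower bounds use supports that need not be Rayleigh-regular, so the count in Corollary III.3 may not be optimal for that smaller class.
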